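# The Endgame of Sharpness-Aware Minimization: Spinning Around Flattest Minima and Settling on Hermite Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) bounces along the leading eigenvector of the Hessian, and the bouncing lowers the leading eigenvalue. This closes the eigengap that the bouncing relies on. We ask what SAM converges to at a flattest minimum, where $k$ eigenvalues are tied.

For rotation-invariant losses, we show that SAM becomes a Toda lattice pushed from one end, with a weak friction whose sign depends on the step size. Above an explicit critical step size, SAM converges to an oscillation whose axis spins forever, and the top $k$ Hessian eigenvalues settle, to leading order, on the rescaled zeros of the $k$th Hermite polynomial. Below it, SAM is thrown a fixed distance from the flattest minimum, however small its perturbation radius. For $k=2$ we also treat an open set of Hessian families with no symmetry. There the spinning is stable in one direction and unstable in the other.

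## 1 Introduction

An overparameterized model has many minimizers, and the optimizer decides which one is found. *Sharpness-Aware Minimization* (Foret et al., 2021) is designed to choose a flat one. Given a loss $\ell$, a step size $\eta$ and a radius $\rho$, it iterates

$$w_{t+1}=w_t-\eta\nabla\ell\Big(w_t+\rho\frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|}\Big).\tag{1}$$

Bartlett, Long and Bousquet (2023) identified two parts of its mechanism. On a convex quadratic with eigenvalues $\lambda_1>\lambda_2\ge\cdots$, SAM approaches a two-cycle of amplitude $\eta\rho\lambda_1/(2-\eta\lambda_1)$ along the leading eigenvector. When the Hessian varies, this bounce produces a drift that lowers $\lambda_1$.

The second part undermines the first. Minimizing a largest eigenvalue typically makes it multiple (Overton, 1988), and Long and Bartlett (2024) observed nearly tied top eigenvalues in networks trained with SAM. For a quadratic, a tie only replaces the two-cycle by a sphere of two-cycles. When the Hessian varies, however, each direction of bouncing lowers its own curvature and so hands the advantage to the others. *What happens to the two-cycle when the drift reaches its destination?*

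Sections 3 and 4 answer this for rotation-invariant losses near a $k$-fold eigenvalue. The main observation is that, in the Lanczos basis generated by the direction of the bounce, SAM follows the equations of a Toda lattice with a constant force on its first particle. The lattice conserves an energy, so the outcome is decided by the next order in $\rho$. We show that this order reduces to a single friction coefficient, and compute it. When the friction is positive, SAM converges to a rigid rotation described by Hermite zeros. When it is negative, which happens at *small* step sizes, the flattest minimum repels SAM.

Section 5 drops the symmetry for $k=2$, and Section 6 lists some open problems.

## 2 Additional Related Work

Wen, Ma and Li (2023) proved that SAM tracks the gradient flow of $\lambda_1$ along a manifold of minimizers, for a bounded amount of flow time and assuming an eigengap. Dai, Ahn and Sra (2023) followed the drift to its end in a single-neuron model, where no tie arises. We know of no earlier description of SAM's limiting motion at a multiple eigenvalue of a varying Hessian.

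For gradient descent at the edge of stability, Damian, Nichani and Lee (2023) derived an oscillator that couples the sharpness to the *amplitude* of one unstable mode. Its conserved quantity has the same form as our energy for $k=2$, although our oscillator concerns the *direction* of the bounce. The central flows of Cohen et al. (2025) model time averages when several eigenvalues are tied; see also Regis and Chewi (2026). We study the motion that such averages remove.

The link between the Toda lattice, tridiagonal matrices and eigenvalue iterations is classical (Flaschka, 1974; Moser, 1975; Symes, 1982). The Gibbs measures of our energy are the tridiagonal ensembles of Dumitriu and Edelman (2002, 2005), which freeze at the Hermite zeros. Spohn (2020) related these ensembles to a Toda lattice under linearly varying pressure. Our contribution is to find this system inside SAM, determine its friction, and control the discrete iteration for all time.

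## 3 SAM at a Flattest Minimum: Spinning and Hermite Zeros

Fix $k\ge2$. The ways of splitting a $k$-fold eigenvalue are parameterized by the traceless symmetric $k\times k$ matrices. We therefore take $w=(X,y)$, where $X$ is such a matrix, with the Frobenius norm, and $y\in\mathbb R^k$. We consider losses

$$\ell(X,y)=f\big(\operatorname{tr}X^2,\dots,\operatorname{tr}X^k;\ y^\top y,\ y^\top Xy,\dots,y^\top X^{k-1}y\big),\tag{2}$$

where $f$ is $C^\infty$ and $f(\,\cdot\,;0)=0$. These are all the smooth losses that vanish at $y=0$ and are invariant under $(X,y)\mapsto(OXO^\top,Oy)$ for orthogonal $O$ (Schwarz, 1975; Procesi, 1976), though we use only the form (2).

The Hessian at $(X,0)$ vanishes outside its $y$-block, which is a polynomial $H(X)$ in $X$ whose coefficients are smooth functions of the traces. Hence

$$H(X)=\lambda I+\tau X+\tfrac{\kappa_1}{2}X^2+\tfrac{\kappa_2}{2}\|X\|^2I+O(\|X\|^3).$$

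Put $\kappa=\kappa_1+k\kappa_2$, the curvature of $\operatorname{tr}H$ at $0$. We assume $\lambda>0$ and $\tau\ne0$. Rescaling $w$ and $\ell$, we may then take $\lambda=\tau=1$, which replaces $(\eta,\rho,\kappa)$ by $(\eta\lambda,\rho|\tau|/\lambda,\lambda\kappa/\tau^2)$. For small $X$, every $(X,0)$ is a local minimum, and $\lambda_{\max}(H(X))\ge1+c\|X\|$. So the origin is the flattest of these minima.

The simplest example is the cubic $\frac12y^\top(I+X)y$, with $\kappa=0$. Another is the weight-tied linear residual network $\frac12\|(I+\frac X{2n})^ny\|^2$, with $\kappa=1-\frac1{2n}$.

Throughout, $0<\eta<2$. Following Bartlett et al., we remove the alternating sign, writing $y_t=(-1)^t\rho s_tu_t$ with $s_t>0$ and $\|u_t\|=1$. Define

$$s_*=\frac{\eta}{2-\eta},\qquad \sigma=\frac{\rho}{2-\eta}\sqrt{\frac{\eta}{k(4-\eta)}},\qquad \Gamma=\kappa+\frac{2\eta}{2-\eta}-(2-\eta).$$

Here $\rho s_*$ is the amplitude of the two-cycle. Let $z_1>\dots>z_k$ be the zeros of the Hermite polynomial $He_k$, where $He_0=1$, $He_1=x$ and $He_{j+1}=xHe_j-jHe_{j-1}$. Constants, including those in $O(\cdot)$, depend only on $\ell$ and $\eta$.

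**Theorem 1.** *If $\Gamma>0$, there are $r,\rho_0,C>0$ with the following property. Let $0<\rho\le\rho_0$, and suppose that*

$$\|X_0\|\le r,\qquad|s_0-s_*|\le r,\qquad\big|\det[u_0,X_0u_0,\dots,X_0^{k-1}u_0]\big|\ge e^{-r^2/\rho^2}.$$

*Then there are a point $(X_*,y_*)$ and a rotation $R$ such that, for all $0<\epsilon<1$ and all $t\ge C\rho^{-2}\log\frac1{\rho\epsilon}$,*

$$\|X_t-R^tX_*R^{-t}\|+\|y_t-(-R)^ty_*\|\le\epsilon.$$

*Furthermore,*

1. *the eigenvalues of $H(X_*)$ are $1+\sigma z_j+O(\rho^2)$;*
2. *$\|y_*\|=\rho s_*+O(\rho^3)$, and the squared cosine between $y_*$ and each eigenvector of $H(X_*)$ is $1/k+O(\rho)$;*
3. *the eigenvalues of $R$ are $\exp\big(i(4-\eta)\sigma z_j\big)+O(\rho^2)$.*

For almost every $(X_0,u_0)$, the determinant condition holds once $\rho$ is small. The radius $r$ does not shrink with $\rho$, so SAM may start with eigengaps of constant size.

In the limit, the eigenvalues are held apart and the bounce has no preference for the leading eigenvector. The spectrum is constant while the eigenvectors turn by an angle of order $\rho$ at every step.

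The condition on $\Gamma$ is sharp.

**Theorem 2.** *If $\Gamma<0$, there are $r,\rho_0,C>0$ with the following property. Let $0<\rho\le\rho_0$ and $|s_0-s_*|\le r$, and suppose that the eigenvalues $x_1\ge\dots\ge x_k$ of $X_0$ satisfy*

$$\max_j|x_j-\sigma z_j|>C\rho\big(\sqrt\rho+|s_0-s_*|\big).$$

*Then $\|X_t\|\ge r$ for some $t\le C\rho^{-2}\log\frac1\rho$.*

Thus, unless it starts very close to the Hermite configuration, SAM is driven to minima that are sharper than the flattest by an amount independent of $\rho$.

The coefficient $\Gamma$ increases with $\eta$, from $\kappa-2$ to $\infty$. For the cubic loss the critical step size is

$$\eta\lambda=3-\sqrt5\approx0.764.$$

For this loss, the whole range $\eta\lambda<1/2$ of the two-cycle theorem of Bartlett et al. lies on the repelling side.

## 4 Proof of Theorems 1 and 2

A prime denotes the value after one step, and $\Delta$ the increment. We work in a small fixed neighborhood of the *base point* $X=0$, $s=s_*$, $\rho=0$. Set

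$$\nu=4-\eta,\qquad F=\frac\eta2(1+s_*)^2=\frac{2\eta}{(2-\eta)^2},$$

so that $2\nu k\sigma^2=F\rho^2$.

### 4.1 One step in Lanczos coordinates

A *word* is a finite product of copies of $X$ and $uu^\top$. Call a matrix function *admissible* if it is a finite linear combination of words, with coefficients that are smooth functions of $s$, $\rho^2$ and traces of words. Admissibility is preserved by products, transposes and removal of the trace. We write $N$ for an admissible matrix that may change between occurrences.

**Lemma 3.** *Let $H=H(X)$, $\tilde u=su+Hu/\|Hu\|$ and $m(h)=\eta h^2/\|Hu\|+s(\eta h-1)$. Then*

$$X'=X-\frac{\eta\rho^2}{2}\nabla_X\big(\tilde u^\top H(X)\tilde u\big)+\rho^4N,\qquad s'u'=\big(m(H)+\rho^2N\big)u,$$

*where $\tilde u$ is held fixed in the gradient, and this gradient is admissible. At the base point, $m(1)=s_*$ and $\frac{dm}{dh}(1)=\nu s_*$.*

*Proof.* As $\ell$ is even in $y$, we may take $y=\rho su$. Differentiating (2) and using $f(\,\cdot\,;0)=0$ gives $\nabla_y\ell=\rho s(H+\rho^2N)u$ and $\nabla_X\ell=\rho^2N$. The ascent point in (1) is therefore $\big(X+\rho^2N,\ \rho\tilde u+\rho^3Nu\big)$. Evaluating the gradient of (2) there gives the two formulas. The last claim follows by substitution. ∎

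Call $(X,u)$ *cyclic* if $K=|\det[u,Xu,\dots,X^{k-1}u]|$ is positive. Gram–Schmidt applied to these columns then gives an orthonormal *Lanczos basis*. In it, $u=e_1$ and $X$ is a tridiagonal matrix $T$, with diagonal $a_1,\dots,a_k$ summing to zero and off-diagonal $b_1,\dots,b_{k-1}>0$. With $d_j=b_1\cdots b_{j-1}$, we have

$$K=\prod_jd_j=\prod_jb_j^{k-j}.$$

By symmetry, SAM induces a map on $(a,b,s)$. Let $Q$ be the orthogonal matrix expressing the new Lanczos basis in the old one.

Along a trajectory, the $b_j$ can be exponentially small in $\rho^{-2}$. The next lemma lets us use Taylor expansions regardless.

**Lemma 4.** *Near the base point, SAM preserves cyclicity. The quantities $a'$, $s'$, $\log(b_j'/b_j)$ and $Q$ extend to smooth functions of $(a,b,s,\rho^2)$ on a full neighborhood of $(0,0,s_*,0)$, and the first three are even in each $b_i$. At $b=0$, $\rho=0$, with $h_j=H(\operatorname{diag}a)_{jj}$,*

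$$a'=a,\qquad s'=m(h_1),\qquad d_j'/d_j=m(h_j)/m(h_1).\tag{3}$$

*Moreover, $Q$ is the orthogonal factor in the QR factorization of a unit lower triangular matrix with entries $L_{ij}b_j\cdots b_{i-1}$ for $i>j$. Here $L$ is smooth, and $L_{j+1,j}=\nu$ at the base point.*

*Proof.* Let $D=\operatorname{diag}(d_j)$. The matrix $\hat T=D^{-1}TD$ has diagonal $a$, subdiagonal entries $1$ and superdiagonal entries $b_j^2$. Conjugation by $D$ fixes $e_1e_1^\top$. So for every admissible $N$, the matrix $D^{-1}ND$ is a smooth function of $(a,b_1^2,\dots,b_{k-1}^2,s,\rho^2)$. By Lemma 3, the same is true of $s'$ and of

$$P=D^{-1}[u',X'u',\dots,X'^{\,k-1}u'].$$

At $b=0$, $\rho=0$ we have

$$P=\frac{m(\hat H)}{m(h_1)}\,[e_1,\hat Te_1,\dots,\hat T^{k-1}e_1],$$

where $\hat H$ is the polynomial defining $H$, evaluated at $\hat T$. The first factor is lower triangular with diagonal $m(h_j)/m(h_1)$, and the second is unit upper triangular. Hence $P$ has a smooth factorization $P=LU$ near the base point, with $L$ unit lower triangular and $U$ upper triangular with positive diagonal. At $b=0$, $\rho=0$, we have $U_{jj}=m(h_j)/m(h_1)$. At the base point, $\hat T$ is the shift matrix and $L=I+\nu\hat T+(\text{higher powers of }\hat T)$.

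The matrix $DLD^{-1}$ has the entries stated in the lemma. It is smooth in $b$ and equals $I$ at $b=0$, so it has a smooth QR factorization $Q\tilde U$. Then $DP=Q(\tilde UDU)$. This identifies $Q$ with the new Lanczos basis, and gives $d_j'/d_j=\tilde U_{jj}U_{jj}$ and $T'=Q^\top X'Q$.

Finally, changing the sign of $b_i$ conjugates $X'$, $Q$ and $\tilde U$ by the same diagonal sign matrix, which proves evenness. ∎

### 4.2 SAM as a Toda lattice

Define

$$\bar b_j=\sigma\sqrt{k-j},\qquad q_j=\log(b_j/\bar b_j),\qquad A_j=a_1+\dots+a_j,\qquad \zeta=s-s_*-Fa_1.$$

Let $\bar T$ be the tridiagonal matrix with $a=0$ and $b=\bar b$. We measure errors by $\omega=\|T\|+|\zeta|+\rho$.

**Lemma 5.** *For $1\le j<k$,*

$$\Delta A_j=2\nu(b_j^2-\bar b_j^2)+O\big(\omega(b_j^2+\rho^2)\big),\tag{4}$$

$$\Delta q_j=\nu(a_{j+1}-a_j)+O(\omega^2),\tag{5}$$

$$\zeta'=(\eta-1)\zeta+O(\omega^2),\tag{6}$$

$$Q=I+\nu\sum_jb_j\big(e_{j+1}e_j^\top-e_je_{j+1}^\top\big)+O(\omega^2).\tag{7}$$

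*Proof.* By evenness, $\Delta q_j$ and $\zeta'$ are within $O(\omega^2)$ of their values at $b=0$, $\rho=0$. Linearizing (3) gives (5), and also

$$s'-s_*=(\eta-1)(s-s_*)+\eta(1+s_*)a_1+O(\omega^2).$$

Since $\eta(1+s_*)=(2-\eta)F$, this is (6). Equation (7) follows from the description of $Q$ in Lemma 4.

If $b_j=0$, then $Q$ is block diagonal. If also $\rho=0$, then $X'=X$, so $\Delta A_j=0$. By evenness, $\Delta A_j=b_j^2f_j+\rho^2g_j$ with $f_j,g_j$ smooth. It remains to evaluate them at the base point.

At $a=b=0$, $s=s_*$, we have $Q=I$ and $X'=-F\rho^2(e_1e_1^\top-I/k)+O(\rho^4)$. So $g_j=-F(1-j/k)=-2\nu\bar b_j^2/\rho^2$.

Now let $a=0$, $s=s_*$, $\rho=0$, with only $b_j$ nonzero. Then $Q$ fixes $e_1,\dots,e_{j-1}$ and sends $e_j$ to the unit vector along $e_j+L_{j+1,j}b_je_{j+1}$. So $\Delta A_j=(2\nu+o(1))b_j^2$, and $f_j=2\nu$. ∎

With the errors dropped and $b_0=b_k=0$, equations (4) and (5) become

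$$\dot a_j=2\nu(b_j^2-b_{j-1}^2)-F\rho^2\big(\mathbf 1_{j=1}-\tfrac1k\big),\qquad \dot b_j=\nu b_j(a_{j+1}-a_j).$$

This is the Toda lattice in Flaschka's variables, with a constant force on the first particle, viewed from its center of mass. It conserves the energy

$$E=\tfrac12\|a\|^2+\sum_j\bar b_j^2\big(e^{2q_j}-1-2q_j\big)=\tfrac12\|X\|^2-\tfrac12\|\bar T\|^2-2\sigma^2\log\frac K{\bar K},\tag{8}$$

where $\bar K=\prod_j\bar b_j^{k-j}$. Since $e^{2q}-1-2q\ge(e^q-1)^2$, we have $E\ge\frac12\|T-\bar T\|^2$.

The rest state $\bar T$ persists for SAM itself. To see this, we use the rescaled state $p=(A/\rho,\ q,\ \zeta/\rho)\in\mathbb R^{2k-1}$.

**Lemma 6.** *For bounded $p$, the update is $p'=p+M_\rho\Phi(p,\rho)$, where $M_\rho=\operatorname{diag}(\rho,\dots,\rho,1)$, the map $\Phi$ is smooth up to $\rho=0$, and $\partial_p\Phi(0,0)$ is invertible. For small $\rho$ there is a fixed point $p_\rho=O(\rho)$.*

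*Proof.* Each of $a,b,\zeta$ is $\rho$ times a smooth function of $p$. A smooth function of $(p,\rho)$ that is $O(\rho^n)$ is $\rho^n$ times a smooth function. So Lemmas 4 and 5 give the stated form, and the components of $\Phi(p,0)$ are

$$F(1-j/k)(e^{2q_j}-1),\qquad\nu(a_{j+1}-a_j)/\rho,\qquad(\eta-2)\zeta/\rho.$$

These vanish at $p=0$, and their derivative is invertible because $\sum_ja_j=0$. The implicit function theorem gives $p_\rho$. ∎

### 4.3 The friction

A step of SAM changes $E$ by terms of both signs. After a small correction to $E$, only one of them matters.

**Lemma 7.** *There are constants $c_0,\dots,c_{k-1}$ and a linear form $l$ such that $\tilde E=E+c_0\operatorname{tr}T^3+\rho^2\sum_{j\ge1}c_jA_j$ satisfies*

$$\rho^{-2}\Delta\tilde E=-\frac{F\Gamma}{k}\|a\|^2+\zeta\,l(a)+O(\omega^3).$$

*Also, $\Delta E=O(\rho^2)$.*

*Proof.* By (8),

$$\rho^{-2}\Delta E=\rho^{-2}\Delta\big(\tfrac12\|X\|^2\big)-\frac F{\nu k}\Delta\log K.\tag{9}$$

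By Lemmas 3 and 4, both terms are smooth in $(a,b,s,\rho^2)$ and even in each $b_j$, and so is $\rho^{-2}\Delta\operatorname{tr}T^3$. This proves the last claim.

We first expand these three functions on the set $b=0$, $\rho=0$. There they vanish at $a=0$ for every $s$. Also $s=\eta h_1/(2-\eta h_1)+\zeta+O(\|a\|^2)$. At the cost of a term $\zeta l(a)+O(\omega^3)$, we may therefore take $s=\eta h_1/(2-\eta h_1)$.

Write $\mu=\|a\|^2/k$, and use $\simeq$ for equality up to $O(\|a\|^3)$. Since $\tilde u=2e_1/(2-\eta h_1)$, Lemma 3 gives

$$\begin{aligned}\rho^{-2}\Delta\big(\tfrac12\|X\|^2\big)&\simeq-\frac{2\eta}{(2-\eta h_1)^2}\big(a_1+\kappa_1a_1^2+k\kappa_2\mu\big)\\&\simeq-F\Big(a_1+\Big(\kappa_1+\frac{2\eta}{2-\eta}\Big)a_1^2+k\kappa_2\mu\Big),\end{aligned}\tag{10}$$

$$\rho^{-2}\Delta\operatorname{tr}T^3\simeq-3F(a_1^2-\mu).\tag{11}$$

For this value of $s$,

$$\frac{m(h_1+x)}{m(h_1)}=1+\Big(\frac4{h_1}-\eta\Big)x+\frac{2-\eta h_1}{h_1^2}x^2.$$

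For $x=O(\|a\|)$, its logarithm is $\simeq(\nu-4a_1)x+(2-\eta-\nu^2/2)x^2$. Take $x=h_j-h_1\simeq a_j-a_1+\frac{\kappa_1}2(a_j^2-a_1^2)$ and average over $j$. By (3) and $\sum_ja_j=0$,

$$\frac1k\Delta\log K\simeq-\nu a_1+4a_1^2+\frac{\nu\kappa_1}2(\mu-a_1^2)+\Big(2-\eta-\frac{\nu^2}2\Big)(\mu+a_1^2).\tag{12}$$

When (10) and (12) are substituted into (9), the linear terms cancel. By (11), a suitable choice of $c_0$ replaces every $a_1^2$ by $\mu$. What remains is

$$-F\mu\Big(\kappa+\frac{2\eta}{2-\eta}+\frac{8-2\eta-\nu^2}{\nu}\Big)=-F\mu\Gamma,$$

because $8-2\eta=2\nu$ and $2-\nu=-(2-\eta)$.

Away from $b=0$, $\rho=0$, evenness shows that the only further terms, up to $O(\omega^3)$, are constant multiples of $b_1^2,\dots,b_{k-1}^2$ and $\rho^2$. By (4), suitable $c_1,\dots,c_{k-1}$ replace each $b_j^2$ by $\bar b_j^2$. This proves the formula up to an extra term $c_*\rho^2$, for a constant $c_*$.

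At the fixed point of Lemma 6, we have $\Delta\tilde E=0$, $\omega=O(\rho)$ and $\|a\|+|\zeta|=O(\rho^2)$. Hence $c_*\rho^2=O(\rho^3)$, so $c_*=0$. ∎

The friction acts only on the momenta $a$. As is standard for damped oscillators, a small cross term transfers it to the positions $q$.

**Lemma 8.** *Suppose $\Gamma\ne0$, and let $\gamma=\operatorname{sign}\Gamma$. There are $\delta,B>0$ such that, for small $\omega$, the function $V=\tilde E+\gamma\rho^2\big(B\zeta^2-\delta\sum_jA_jq_j\big)$ satisfies*

$$|V-E-\gamma B\rho^2\zeta^2|\le E/2+C\rho^3,\tag{13}$$

$$\gamma\,\Delta V\le-c\rho^2(E+\zeta^2)+C\rho^5.\tag{14}$$

*Proof.* We have $\Delta(A_jq_j)=q_j\Delta A_j+A_j'\Delta q_j$, and summation by parts gives $\sum_jA_j(a_{j+1}-a_j)=-\|a\|^2$. Lemmas 5 and 7 then give

$$\gamma\rho^{-2}\Delta V=-W+O\Big(\omega^3+\omega\sum_j(b_j^2+\rho^2)|q_j|\Big),\tag{15}$$

where

$$W=\Big(\frac{F|\Gamma|}k-\delta\nu\Big)\|a\|^2-\gamma\zeta l(a)+B\eta(2-\eta)\zeta^2+2\delta\nu\sum_j\bar b_j^2\,q_j(e^{2q_j}-1).$$

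Choose $\delta$ small and then $B$ large, so that the quadratic form in $(a,\zeta)$ is positive definite. By convexity, $2q(e^{2q}-1)\ge e^{2q}-1-2q$. Hence $W\ge c(E+\zeta^2)$, and so $\omega^2\le C(W+\rho^2)$.

For all real $q$, we have $(e^{2q}+1)|q|\le C\big(1+q(e^{2q}-1)\big)$. So the error in (15) is at most $C\omega(W+\rho^2)$. Moreover,

$$\omega\rho^2\le C\rho^2(\sqrt W+\rho)\le C(\rho W+\rho^3).$$

For small $\omega$, the error is therefore at most $W/2+C\rho^3$, which proves (14).

By (8), $\|T\|^2+\rho^2\sum_j|q_j|\le C(E+\rho^2)$. So the left side of (13) is at most $C\|T\|(E+\rho^2)$. As before, $\|T\|\rho^2\le C(\rho E+\rho^3)$, and (13) follows. ∎

### 4.4 Assembling the pieces

*Proof of Theorem 1.* Take $r$ small and $\rho_0\le r$. The hypotheses and (8) give $E_0\le Cr^2$ and $|\zeta_0|\le Cr$. As long as $\omega$ is small, Lemma 8 gives $V'\le(1-c\rho^2)V+C\rho^5$, and hence

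$$E_t\le Cr^2(1-c\rho^2)^t+C\rho^3.$$

This bound keeps $\|X_t\|\le Cr$. Equation (6) keeps $|\zeta_t|\le Cr$, because $|\eta-1|<1$. Since $X$ moves by only $O(\rho^2)$ per step, induction shows that these bounds hold for all $t$.

After $O(\rho^{-2}\log\frac1\rho)$ steps we have $E_t=O(\rho^3)$. After $O(\log\frac1\rho)$ more, (6) gives $\zeta_t=O(\rho^2)$. So $p_t=O(\sqrt\rho)$ for all $t\ge t_0$, where $t_0=O(\rho^{-2}\log\frac1\rho)$.

Next we show that $p_t\to p_\rho$. Regard $\mathcal V=V/\rho^2$ and $\mathcal W=W/\rho^2$ as functions of $p$ on a small fixed ball around $0$. The function $\mathcal W$ does not depend on $\rho$ and has a nondegenerate minimum at $0$.

The Hessian of $\mathcal V$ is block diagonal. Its block for $(A/\rho,q)$ is within $O(\rho)$ of the positive definite Hessian of $E/\rho^2$, and its last entry is $2B\rho^2$. By (15) and smoothness in $(p,\rho)$,

$$\Delta\mathcal V=-\rho^2\mathcal W+O(\rho^3)\quad\text{in the }C^2\text{ norm}.\tag{16}$$

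Differentiating (16) at $p_\rho=O(\rho)$ gives $\nabla\mathcal V(p_\rho)^\top M_\rho\,\partial_p\Phi=O(\rho^3)$, so $M_\rho\nabla\mathcal V(p_\rho)=O(\rho^3)$. Thus (16) also holds for the function $\tilde{\mathcal V}$ obtained by subtracting from $\mathcal V$ its first-order Taylor polynomial at $p_\rho$. Both $\tilde{\mathcal V}$ and $\Delta\tilde{\mathcal V}$ vanish at $p_\rho$ together with their gradients. The Hessian bounds then give

$$\Delta\tilde{\mathcal V}\le-c\rho^2\|p-p_\rho\|^2,\qquad c\rho^2\|p-p_\rho\|^2\le\tilde{\mathcal V}\le C\|p-p_\rho\|^2.$$

It follows that $\|p_t-p_\rho\|\le C\rho^{-1}e^{-c\rho^2(t-t_0)}$.

Now we return to the original coordinates. Let $T_\rho,s_\rho,Q_\rho$ be the values at $p_\rho$, and let $O_t$ be the Lanczos basis at time $t$. Since $O_{t+1}=O_tQ_t$,

$$\|O_{t+1}Q_\rho^{-t-1}-O_tQ_\rho^{-t}\|=\|Q_t-Q_\rho\|\le C\|p_t-p_\rho\|.$$

So $O_tQ_\rho^{-t}$ converges to an orthogonal matrix $O_\infty$, with error at most $C\rho^{-3}e^{-c\rho^2(t-t_0)}$. The convergence claim follows with

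$$R=O_\infty Q_\rho O_\infty^\top,\qquad X_*=O_\infty T_\rho O_\infty^\top,\qquad y_*=\rho s_\rho O_\infty e_1.$$

It remains to describe the limit. We have $T_\rho=\bar T+O(\rho^2)$ and $s_\rho=s_*+O(\rho^2)$. The characteristic polynomials of the trailing blocks of $\bar T/\sigma$ obey the Hermite recurrence, which gives part 1. By Cramer's rule and $\frac d{dx}He_k=kHe_{k-1}$,

$$e_1^\top(xI-\bar T/\sigma)^{-1}e_1=\frac{He_{k-1}(x)}{He_k(x)}=\frac1k\sum_j\frac1{x-z_j}.$$

As the $z_j$ are distinct, part 2 follows. Finally, at $b=\bar b$, conjugation by $\operatorname{diag}(i^j)$ takes the sum in (7) to $i\bar T$, which gives part 3. ∎

*Proof of Theorem 2.* Suppose $\|X_t\|<r$ for all $t\le t_1$, with $r$ small and $\rho\le r$. By continuity, (6) also holds for non-cyclic pairs, so $|\zeta_t|\le Cr$ and the update is continuous along this trajectory. Our assumptions on $X_0,\dots,X_{t_1}$ are strict inequalities, so we may perturb $(X_0,u_0)$ and assume that it is cyclic.

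For a large constant $C_1$, Lemma 8 with $\gamma=-1$ gives

$$\tfrac32E_t\ge V_t-C_1\rho^3\ge(1+c\rho^2)^t(V_0-C_1\rho^3).$$

By Weyl's inequality, $2E_0\ge\max_j|x_j-\sigma z_j|^2$. Also $\zeta_0^2\le2(s_0-s_*)^2+4F^2E_0$. If the constant in the hypothesis is large and $\rho_0$ is small, we obtain $E_0\ge\rho^3$ and, from (13), $V_0-C_1\rho^3\ge E_0/4$.

On the other hand, Lemma 7 gives $E_t\le E_0+C\rho^2t$. Together these imply $(1+c\rho^2)^{t_1}\le6+Ct_1/\rho$, so $t_1=O(\rho^{-2}\log\frac1\rho)$. ∎

## 5 Breaking the Symmetry: Choosing a Direction to Spin

For $k=2$, Theorem 1 allows SAM to spin either way. We now show that spinning survives without symmetry, and that the loss then favors one direction.

Let $\ell(x,y)=\frac12y^\top H(x)y$ with $x,y\in\mathbb R^2$. Here $H$ is any smooth symmetric matrix function with $H(0)=I$ whose traceless part has an invertible derivative at $0$. Then, for an invertible matrix $S$ and a vector $v$,

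$$H(x)=(1-v\cdot\xi)I+\begin{pmatrix}\xi_1&\xi_2\\ \xi_2&-\xi_1\end{pmatrix}+O(\|x\|^2),\qquad\xi=Sx.$$

The sharpness is $1+\|\xi\|-v\cdot\xi+O(\|x\|^2)$, so the origin is a locally flattest minimum when $\|v\|<1$. Put $G=SS^\top$, and rescale $w$ and $\ell$ so that $\operatorname{tr}G=2$. The graph of the sharpness is a cone, with tilt $v$ and ellipticity $G-I$. Its handedness is measured by

$$\chi=\det[v,Gv].$$

Write $u=(\cos\frac\theta2,\sin\frac\theta2)$, $n=(\cos\theta,\sin\theta)$, $n^\perp=(-\sin\theta,\cos\theta)$ and $\xi=\rho\sqrt{F/(2\nu)}\,Z$. We compare SAM with the system

$$\dot Z=-G(n-v),\qquad\dot\theta=Z\cdot n^\perp,\qquad\theta\in\mathbb R/2\pi\mathbb Z.\tag{17}$$

**Theorem 9.** *For every $\alpha>0$ there is $\varepsilon_0>0$ with the following property. Suppose that $\varepsilon=\|v\|+\|G-I\|<\varepsilon_0$ and $|\chi|>\alpha\varepsilon^3$. Then (17) has two periodic orbits, on which $Z=\pm n^\perp+O(\varepsilon)$ and $\dot\theta=\pm1+O(\varepsilon)$. For every $0<\eta<2$ there are $r,\rho_0,C>0$ such that, if $0<\rho\le\rho_0$ and $|s_0-s_*|\le r$, the iterates of SAM behave as follows.*

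- *If $(Z_0,\theta_0)$ is within $r$ of the orbit with $\chi\dot\theta<0$, then for all large $t$, $(Z_t,\theta_t)$ is within $C\rho$ of that orbit, and $\theta_t$ advances in its direction by at least $\rho/C$ per step.*
- *If the initial distance to the other orbit is between $C\rho$ and $r$, then at some time that distance exceeds $r$.*

*Proof.* Rotating $y$, we may assume that $v$ lies on the first axis. Identify $\mathbb R^2$ with $\mathbb C$, so that $v$ is real and $GZ=Z+g\bar Z$ for some $g=g_1+ig_2$. Then $\chi=v^2g_2$. Put

$$Ze^{-i\theta}=a+ib,\qquad\phi=v(1+g)e^{-i\theta}-ge^{-2i\theta}.$$

Since $\dot\theta=b$, near $b=1$ the system becomes

$$\frac{da}{d\theta}=b+\frac{\operatorname{Re}\phi-1}b,\qquad\frac{db}{d\theta}=-a+\frac{\operatorname{Im}\phi}b.\tag{18}$$

At $\phi=0$, the solution $(a,b)=(0,1)$ has Floquet multipliers $e^{\pm2\pi i\sqrt2}$, which are not real. It therefore continues to a periodic orbit whose multipliers are complex conjugates. Writing $1/b=1+\psi$ and solving (18) to first order gives

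$$\psi=2v\cos\theta+\tfrac32(g_1\cos2\theta+g_2\sin2\theta)+O(\varepsilon^2).$$

The divergence of (17) is $-a$, so the product of the multipliers is $\exp(-\oint a\,dt)$. Since $\frac d{dt}\frac12Z^\top G^{-1}Z=-a+v\operatorname{Re}Z$, we have $\oint a\,dt=v\operatorname{Re}\oint Z\,dt$. Using $dt=d\theta/b$, the second equation in (18), and an integration by parts,

$$\operatorname{Re}\oint Z\,dt=\int_0^{2\pi}\frac ab\cos\theta\,d\theta=\int_0^{2\pi}\Big(\log(1+\psi)\sin\theta+(1+\psi)^2\operatorname{Im}\phi\,\cos\theta\Big)d\theta.$$

Periodicity of $Z$ gives $\oint(n-v)\,dt=0$, so $\int_0^{2\pi}\psi\sin\theta\,d\theta=0$. Up to $O(\varepsilon^3)$, the remaining terms of the integrand are

$$-\tfrac12\psi^2\sin\theta,\qquad\operatorname{Im}\phi\,\cos\theta,\qquad2\psi\operatorname{Im}\phi\,\cos\theta.$$

To the same accuracy, their means are $-\frac34vg_2$, $\frac12vg_2$ and $-\frac74vg_2$. The product of the multipliers is thus $\exp(4\pi\chi+O(\varepsilon^4))$. So this orbit is exponentially attracting if $\chi<0$ and exponentially repelling if $\chi>0$. The symmetry $(Z,t)\mapsto(-Z,-t)$ of (17) gives the second orbit, with the opposite direction and the opposite stability.

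We turn to SAM. For bounded $Z$ and $s$ near $s_*$, expanding (1) as in Lemma 3 gives

$$\Delta x=-\tfrac\eta2\rho^2(1+s)^2S^\top(n-v)+O(\rho^3),\qquad s'u'=m(H)u+O(\rho^2).$$

Hence $s'-s_*=(\eta-1)(s-s_*)+O(\rho)$. Also, $(Z,\theta)$ takes an Euler step of (17), of length $\rho\sqrt{2\nu F}$, with error $O(\rho|s-s_*|+\rho^2)$. Over a fixed flow time these errors sum to $O(\rho)$. By Grönwall's inequality, SAM stays within $O(\rho)$ of the flow during that time.

Choose a flow time, and then $r$, so that within distance $r$ of the orbits the flow at least halves the distance to the attracting one and at least doubles the distance to the repelling one. Over each corresponding block of steps, SAM does the same up to an additive $O(\rho)$. Iterating proves both claims. ∎

The hypotheses of Theorem 9 are open conditions, and by the implicit function theorem the double eigenvalue survives small perturbations of $H$. The same reversible asymmetry is known in mechanics from the rattleback, a top that spins stably in only one direction (Borisov and Mamaev, 2003).

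## 6 Conclusions and Open Problems

At the flattest minima studied here, SAM's two-cycle gives way to a rotation. With rotational symmetry, the sign of $\Gamma$ decides the outcome for every multiplicity $k$: SAM either settles on the Hermite configuration or is repelled. Without symmetry, Theorem 9 gives stable spinning for an open set of Hessian families.

Our theorems start SAM near the minimum with roughly the right bounce amplitude. They do not cover the initial descent or the case $\Gamma=0$. Theorem 2 also does not say where SAM goes after it is repelled.

How robust is the repulsion? Theorem 9 shows that a fixed asymmetry can create an attractor at every step size as $\rho\to0$. In the symmetric case, large excursions store their energy in exponentially small $b_j$, so we expect noise or rounding to limit their size. When $\Gamma>0$, it is natural to ask whether a suitable noise melts the Hermite configuration into a Dumitriu–Edelman ensemble.

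Finally, what does SAM do at strongly asymmetric ties, and can the rotation of the leading eigenvectors be seen in trained networks?
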